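# Transformers Solve Constrained Problems at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios, Zamanlooy, Liu and Dokmanić proved that probabilistic transformers are universal approximators whose outputs lie exactly in a prescribed compact set $K$. Their rates require a loss that is controlled by the distance to a smooth $K$-valued function. We remove this requirement and determine the optimal rates. Suppose that the inputs have dimension $n$, that $K$ has dimension $d$, and that the loss and its first two output derivatives are $s$-Hölder in the input. Excess loss $\epsilon$ at every input is then achieved with
$$O\big(\epsilon^{-\min\{n/\min(s,2),\;d/2\}}+\epsilon^{-n/(2s)}\big)$$
parameters. No convexity is needed, and the minimizers may be non-unique and discontinuous. The bound is sharp for all $(n,d,s)$, up to a logarithmic factor when $(s,d)=(1,2n)$. With input-dependent soft constraints and $s\ge1$, the first exponent becomes $\min\{n,d\}$, which is sharp once there are that many constraints. We also show that the first term does not depend on the choice of architecture: for a generic smooth $K$, every exactly feasible model must pay it.

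## 1 Introduction

Many learning tasks ask for a model which receives an input $x\in[0,1]^n$ and returns a solution of
$$\min_{y\in C_x\cap K}L(x,y).\tag{1}$$
The compact set $K\subseteq\mathbb R^m$ describes hard constraints, which no prediction may violate. The sets $C_x$ describe soft constraints, which may be violated slightly. Manifold-valued regression has this form, as do portfolio selection under solvency rules and amortized optimization (Amos, 2022).

Kratsios, Zamanlooy, Liu and Dokmanić (2022), henceforth [KZLD], showed that randomized attention reconciles hard constraints with universality. Their Constrained Universal Approximation Theorem (Theorem 2.7) gives rates when $L(x,y)\le l(\|f(x)-y\|)$ for a modulus $l$ and a smooth $K$-valued $f$. In that case (1) amounts to approximating $f$. For other losses, their Deep Maximum Theorem (Theorem 2.2) gives no rate and discards a set of inputs. The obstacle is that minimizers can jump, even when $L$ is linear in $y$. This raises the question:

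*How large must an exactly feasible model be to solve (1) at every input?*

Later work does not answer it. Kratsios (2023), Acciaio et al. (2022) and Kratsios et al. (2023) allow much more general output spaces, but their rates depend on the continuity of a target map. Enforcement layers are universal under affine or convex constraints (Min and Azizan, 2024; Schneider and Kuhn, 2026), and they meet nonlinear constraints up to a tolerance (Goertzen et al., 2026). For parametric optimization, Bae et al. (2023) study continuous piecewise linear policies, and Pan et al. (2026) bound the number of stored solutions needed for convex problems.

We make three contributions.

1. We extend the quantitative theorem of [KZLD] to general smooth losses and soft constraints, with no exceptional set of inputs.
2. We prove matching lower bounds for probabilistic transformers.
3. We prove that, on a generic smooth constraint set, no architecture can avoid paying for each of its possible outputs.

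### 1.1 Probabilistic Attention as a Selector

Following [KZLD], a *probabilistic transformer* is a map
$$\hat F(x)=\sum_{i=1}^N\operatorname{Softmax}(\hat f(x))_i\,\delta_{Y_i},\qquad Y_1,\dots,Y_N\in K,\tag{2}$$
where $\hat f:\mathbb R^n\to\mathbb R^N$ is a feedforward network. The $Y_i$ are called *particles*. Every sample from $\hat F(x)$ lies in $K$.

We use attention to select a particle of nearly minimal score; compare Liu et al. (2025). Our networks approximate these scores, which are smooth, and never the minimizer itself. Two costs arise: storing enough particles, and scoring them.

### 1.2 Upper Bounds: Constrained Approximation for General Losses

**Informal Theorem 1.1.** *If $s\ge2$ and there are no soft constraints, then a probabilistic transformer of size $O(\epsilon^{-\min\{n,d\}/2}+\epsilon^{-n/(2s)})$ solves (1) to accuracy $\epsilon$ at every input.*

An $\epsilon$-net of $K$ would have about $\epsilon^{-d}$ points. The square root of this number suffices, although $K$ may be irregular and the gradient of the loss need not vanish at a minimizer. Moreover, the two costs add instead of multiplying. Table 1 summarizes the rates.

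| Task | [KZLD] | Size obtained here |
|---|---|---|
| General loss | no rate | $\epsilon^{-\min\{n/\min(s,2),\,d/2\}}+\epsilon^{-n/(2s)}$ |
| General loss with soft constraints, $s\ge1$ | no rate | $\epsilon^{-\min\{n,d\}}+\epsilon^{-n/(2s)}$ |
| Smooth $K$-valued target, $s\ge1$ | $\epsilon^{-2d}$ particles, an encoder, and a decoder of width $\epsilon^{-d}$ and depth $\epsilon^{-3d^2-4d}$ | special case of the previous row |

*Table 1: Orders of complexity. The entry for [KZLD] is read from the proof of their Theorem 2.7.*

We have left out the encoder depth $O(\epsilon^{-4n/(3(sn+1))})$ stated in [KZLD]. For $n\ge3$ it is below the lower bound $\epsilon^{-n/(2s)}$ for fixed-width ReLU networks (Siegel, 2022, Theorem 3), so it cannot hold uniformly over the unit ball of targets.

### 1.3 Lower Bounds: Particles are Unavoidable

**Informal Theorem 1.2.** *The rate above is optimal for probabilistic transformers. Moreover, a model of any architecture with $S$ parameters, whose outputs lie on a generic smooth $d$-dimensional graph in $\mathbb R^m$, has at most $S/(m-d)$ possible outputs on rational inputs.*

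Our proofs borrow several ideas. Lemma A.2 adapts the polytope approximations of Dudley (1974) and Bronshtein and Ivanov (1975), using the change of variables of Minty (1962). The same exponent governs max-plus approximation of value functions (Gaubert et al., 2011). Lemma A.3 is a many-output version of the bit-extraction constructions of Bartlett et al. (1998), Yarotsky (2018), Lu et al. (2021) and Siegel (2022); its one-output case is Siegel's Theorem 1. Lemma A.4 distributes accuracy across scales as in Smolyak (1963). The lower bounds use the lattices of Frolov (1976) and the VC method of Yarotsky (2017). The genericity argument combines dimension counting, as in Dym et al. (2019), with the principle that generic smooth functions avoid countably many prescribed relations (Le Gal, 2010).

### 1.4 Notation and Background

Put $I=[0,1]^n$ and $k=\min\{n,d\}$. The set $K$ is non-empty and compact. Constants $c,C>0$ may depend on $n,m,d,s$, on the number $b$ of soft constraints, and on $K$. They do not depend on the accuracy or on the problem.

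**Optimal transport.** We only need the distance to a point mass, $\mathcal W_p(\mu,\delta_y)=(\mathbb E_{Y\sim\mu}\|Y-y\|^p)^{1/p}$.

**Smooth function spaces.** Write $s=r+\alpha$ with $r\in\mathbb N_0$ and $0<\alpha\le1$. For $\phi:\mathbb R^n\to\mathbb R$, set
$$\|\phi\|_s=\max_{|\gamma|\le r}\|\partial^\gamma\phi\|_\infty+\max_{|\gamma|=r}\sup_{x\ne x'}\frac{|\partial^\gamma\phi(x)-\partial^\gamma\phi(x')|}{\|x-x'\|^\alpha}.$$
The class $\mathcal L^s$ consists of the functions $L:\mathbb R^n\times\mathbb R^m\to\mathbb R$ which are $C^2$ in $y$ and satisfy $\|\partial_y^\gamma L(\cdot,y)\|_s\le1$ for all $y$ and all $|\gamma|\le2$.

**Neural networks.** A network is a directed acyclic graph, so skip connections are allowed. Each non-input node computes an affine function of its predecessors, optionally followed by $\sigma(t)=\max\{t,0\}$. The outputs are distinct non-input nodes. The *size* is the number of weights and biases, whose values are unrestricted. The size of (2) is that of $\hat f$. It is at least $N$, so counting the particles' coordinates would change it by a factor of at most $m+1$.

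**Problems.** A *problem with $b\ge0$ soft constraints* is a tuple $(L,g_1,\dots,g_b)$ of functions in $\mathcal L^s$. It determines
$$C_x=\{y:g_j(x,y)\le0\text{ for all }j\},\qquad \mathcal X=\{x\in I:C_x\cap K\ne\emptyset\},\qquad v(x)=\min_{C_x\cap K}L(x,\cdot).$$
The *defect* of $y\in K$ at $x\in\mathcal X$ is
$$D(x,y)=\max\{0,\ L(x,y)-v(x),\ g_1(x,y),\dots,g_b(x,y)\}\in[0,2].$$
It vanishes exactly at the solutions of (1). When $b=0$, we have $\mathcal X=I$ and $D$ is the excess loss. A *$\delta$-menu* is a finite subset of $K$ which, for each $x\in\mathcal X$, contains a point of defect at most $\delta$.

## 2 Main Results

The proofs are in the appendices.

### 2.1 Quantitative Approximation: General Losses

**Assumption 2.1 (Dimension at Most $d$).** There are finitely many $C^2$ maps $\Psi_a:\mathbb R^d\to\mathbb R^m$, with $d\geq 1$, such that $K\subseteq\bigcup_a\Psi_a([0,1]^d)$.

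Every compact set satisfies this with $d=m$. The single-chart Assumption 2.5 of [KZLD] implies it with the same $d$. Define
$$\kappa=\begin{cases}\min\{n/\min(s,2),\ d/2\}&\text{if }b=0,\\ \min\{n,d\}&\text{if }b\ge1.\end{cases}$$

**Theorem 2.2 (Constrained Approximation for General Losses).** *Suppose that Assumption 2.1 holds. Let $s>0$ if $b=0$, and $s\ge1$ if $b\ge1$. For every problem and all $\epsilon,\zeta\in(0,1)$, there is a probabilistic transformer $\hat F$ with the following properties.*

1. ***Exact feasibility:*** *$\operatorname{supp}\hat F(x)\subseteq K$ for every $x\in\mathbb R^n$.*
2. ***Uniform optimality:*** *for every $x\in\mathcal X$, a sample $Y\sim\hat F(x)$ satisfies $\mathbb E\,D(x,Y)\le\epsilon$ and $\mathbb P(D(x,Y)>\epsilon)\le\zeta$.*
3. ***Complexity:*** *$\hat F$ has at most $C\epsilon^{-\kappa}$ particles and size at most $C(\epsilon^{-\kappa}+\epsilon^{-n/(2s)})$, where $C$ is independent of $\zeta$.*

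The defect cannot be replaced by the distance to the set of minimizers. For $K=\{-1,1\}$ and $L(x,y)=(x-\frac12)y$, continuity of $\hat F$ at $x=\frac12$ forces the supremum of that $\mathcal W_1$ distance to be at least $1$.

### 2.2 Optimality of the Rates

**Assumption 2.3 (Dimension at Least $d$).** There is an affine map $\pi:\mathbb R^m\to\mathbb R^d$, with $d\ge1$, such that $\pi(K)\supseteq[0,1]^d$.

This holds whenever $K$ contains a piece of a $d$-dimensional $C^1$ submanifold: project onto a tangent space and rescale.

Let $\mathsf S_b(\epsilon)$ be the least $S$ such that every problem with $b$ soft constraints admits a probabilistic transformer of size at most $S$ whose expected defect is at most $\epsilon$ throughout $\mathcal X$. Put
$$\mathsf M_b(\epsilon)=\begin{cases}\epsilon^{-\kappa}&\text{if }b=0\text{ and }(s,d)\ne(1,2n),\\ (\epsilon\log(1/\epsilon))^{-\kappa}&\text{if }b=0\text{ and }(s,d)=(1,2n),\\ \epsilon^{-(k+\min\{b,k\})/2}&\text{if }b\ge1.\end{cases}$$

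**Theorem 2.4 (Lower Bound for Transformers).** *Under Assumption 2.3, for all sufficiently small $\epsilon$,*
$$\mathsf S_b(\epsilon)\ge c\big(\mathsf M_b(\epsilon)+\epsilon^{-n/(2s)}\big).$$
*If Assumption 2.1 also holds, then*
$$\mathsf S_b(\epsilon)\asymp\epsilon^{-\kappa}+\epsilon^{-n/(2s)}$$
*in each of two cases: $b=0$ with $(s,d)\ne(1,2n)$, and $b\ge k$ with $s\ge1$.*

We now leave the transformer class.

**Definition 2.5 (Architecture).** An *architecture with $S$ parameters* is a family of Borel probability measures $F_\theta(x)$ on $\mathbb R^m$, indexed by $\theta\in\Theta\subseteq\mathbb R^S$ and $x\in I$, together with a countable set $\mathcal G$ of Lipschitz maps $\mathbb R^S\to\mathbb R^m$. We require, for each $\theta$ and each rational $x$, that the points of $\operatorname{supp}F_\theta(x)$ of the form $G(\theta)$, $G\in\mathcal G$, are dense in that support.

This covers every finite computation graph whose gates are Lipschitz on each of countably many pieces. Indeed, that property survives composition, and each piece has a Lipschitz extension to $\mathbb R^S$. Smooth activations, products, normalizations, softmax, hardmax and rounding are all allowed. So are random choices among finitely many alternatives, and generators which are continuous in a Gaussian seed (use rational seeds). Countably many gate types yield countably many such architectures. Real constants fitted to $K$ count as parameters.

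For $\psi\in C^\infty(\mathbb R^d,\mathbb R^{m-d})$, let $K_\psi=\{(u,\psi(u)):u\in[0,1]^d\}$. This set satisfies Assumptions 2.1 and 2.3.

**Theorem 2.6 (Lower Bound for All Architectures).** *Let $1\le d<m$, and fix countably many architectures. For all $\psi$ in a residual, hence dense, subset of the Fréchet space $C^\infty(\mathbb R^d,\mathbb R^{m-d})$, the following hold with $K=K_\psi$. Here $F_\theta$ is any member of one of the architectures such that $\operatorname{supp}F_\theta(x)\subseteq K$ for all $x\in I$, and $S$ is its number of parameters.*

1. ***Finitely many outputs:*** *the set $\bigcup_{x\in I\cap\mathbb Q^n}\operatorname{supp}F_\theta(x)$ has at most $S/(m-d)$ points.*
2. ***Optimization:*** *for each $b$ and each small $\epsilon$, there is a problem for which expected defect at most $\epsilon$ on $\mathcal X$ forces $S\ge c\,\mathsf M_b(\epsilon)$.*
3. ***Approximation:*** *there is a $C^\infty$ map $f:I\to K$ for which $\sup_{x\in I}\mathcal W_1(F_\theta(x),\delta_{f(x)})\le\epsilon$ forces $S\ge c\,\epsilon^{-k}$. Without the constraint, ReLU networks approximate $f$ within $\epsilon$ with size $O(\epsilon^{-a})$, for every $a>0$.*

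Thus, in the two sharp cases of Theorem 2.4, probabilistic transformers are optimal among all architectures on these sets whenever $\kappa\ge n/(2s)$.

### 2.3 Applications

#### 2.3.1 Feasible and Infeasible Targets

**Corollary 2.7.** *Suppose that Assumption 2.1 holds. Let $f:\mathbb R^n\to\mathbb R^m$ have components of finite $\|\cdot\|_s$ norm, where $s\ge1$. Constants may depend on these norms.*

1. *For every $1\le p<\infty$, a transformer of size $O(\epsilon^{-k}+\epsilon^{-n/(2s)})$ achieves $\mathcal W_p(\hat F(x),\delta_{f(x)})\le\epsilon$ at every $x\in I$ with $f(x)\in K$. If $K$ is convex, its mean, which is classical attention, lies in $K$ and obeys the same error bound.*
2. *A transformer of size $O(\epsilon^{-\min\{n/\min(s,2),\,d/2\}}+\epsilon^{-n/(2s)})$ achieves $\mathcal W_2(\hat F(x),\delta_{f(x)})^2\le\operatorname{dist}(f(x),K)^2+\epsilon$ at every $x\in I$.*

Part 1 recovers the guarantee of Theorem 2.7 of [KZLD]. Part 2 allows the target to leave $K$, where its nearest feasible point may jump.

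#### 2.3.2 Manifold Constraints

On a closed manifold, each soft constraint multiplies the number of particles by about $\epsilon^{-1/2}$, until there are $d$ constraints.

**Corollary 2.8.** *Let $K$ be a compact smooth $d$-dimensional submanifold without boundary. If $0<b<d\le n$, then for small $\epsilon$,*
$$c\big(\epsilon^{-(d+b)/2}+\epsilon^{-n/(2s)}\big)\le\mathsf S_b(\epsilon)\le C\big(\epsilon^{-(d+b)/2}\log(1/\epsilon)+\epsilon^{-n/(2s)}\big).$$

## 3 Discussion

The cost of solving (1) with exact feasibility is the size of a menu plus the cost of approximating one scalar $s$-Hölder function. Jumps of the minimizer add nothing further.

Two gaps remain. The first is the logarithmic factor at $(s,d)=(1,2n)$. The second is the range $0<b<k$ outside Corollary 2.8, where our bounds on the particle exponent are $(k+b)/2$ and $k$.

Our rates require smooth data, so they do not replace the qualitative theorem of [KZLD] for merely measurable soft constraints. Like other bit-extraction constructions, our deep networks use high-precision weights, and we make no claim about training them. Finally, Theorem 2.6 concerns generic sets. Special sets, such as spheres, admit exact layers of their own.

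## A Proofs

### A.1 Lemmata

**Lemma A.1 (Selection).** *Under $\operatorname{Softmax}(-\beta\ell_1,\dots,-\beta\ell_N)$ with $\beta>0$, the indices satisfying $\ell_i>\min_j\ell_j+\delta$ have total mass at most $Ne^{-\beta\delta}$.*

We call the remaining indices *$\delta$-minimal*.

**Lemma A.2 (Thinning).** *Let $G\ge\delta>0$ and $\Gamma\subseteq[0,1]^l\times\{p\in\mathbb R^l:\|p\|\le G\}$. There is a set $\Gamma'\subseteq\Gamma$ with at most $C_l(G/\delta)^{l/2}$ elements such that, for each $(u,p)\in\Gamma$, some $(u',p')\in\Gamma'$ satisfies*
$$\langle p-p',u'-u\rangle+G\|u-u'\|^2\le\delta.\tag{3}$$

**Lemma A.3 (Many Functions at Once).** *Let $\|\phi_1\|_s,\dots,\|\phi_q\|_s\le1$ and $0<\eta\le1$. One network of size at most $C(\sqrt q\,\eta^{-n/(2s)}+q\log(2/\eta))$ approximates all the $\phi_i$ within $\eta$ on $I$. The constant is independent of $q$.*

**Lemma A.4 (Scoring a Menu).** *Suppose that Assumption 2.1 holds, and let $Y_1,\dots,Y_N$ be a $\delta$-menu, where $0<\delta\le1$. A network of size at most $C(N+\delta^{-d/2}+\delta^{-n/(2s)})$ computes scores $\ell_1(x),\dots,\ell_N(x)$ such that $D(x,Y_i)\le4\delta$ whenever $x\in\mathcal X$ and $i$ is $\delta$-minimal.*

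**Lemma A.5 (Large Menus).** *Under Assumption 2.3, for each small $\epsilon$ there is a problem with $b$ soft constraints such that $\mathcal X=I$, the defect is continuous, and every $\epsilon$-menu has at least $c\,\mathsf M_b(\epsilon)$ points.*

**Lemma A.6 (Capacity).** *Fix $\lambda:K\to[-1,1]$ and $x_1,\dots,x_M\in I$. Suppose that, for each $\xi\in\{\pm1\}^M$, some transformer of size at most $S$ satisfies $\xi_j\int\lambda\,d\hat F(x_j)\ge\frac12$ for all $j$. Then $M\le CS^2$.*

### A.2 Proofs of Lemmata

**Proof of Lemma A.1.** The weight of each such index is at most $e^{-\beta\delta}$ times the weight of a minimizing index. ∎

**Proof of Lemma A.2.** Assign to $(u,p)$ the point $z=2Gu-p\in[-G,3G]^l$. Partition this cube into at most $C_l(G/\delta)^{l/2}$ cells of diameter at most $2\sqrt{G\delta}$. Keep one pair from each occupied cell. For two pairs in the same cell, the left side of (3) equals
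$$\langle z-z',u-u'\rangle-G\|u-u'\|^2\le\frac{\|z-z'\|^2}{4G}\le\delta.\qquad∎$$

**Proof of Lemma A.3.** We use four operations.

- **(a)** A continuous piecewise affine function of one variable with $T$ pieces has size $O(T)$.
- **(b)** For $e\in\{0,1\}$ and $t\in[0,1]$, we have $et=\sigma(e+t-1)$.
- **(c)** Two numbers in $[0,1]$ can be multiplied within $\eta$ with size $O(\log(2/\eta))$ (Yarotsky, 2017, Proposition 3). We clip the result to $[0,1]$.
- **(d)** Let $0<\omega\le1$ and $t\in[0,1)$, and suppose that the fractional part $\{2^Jt\}$ is at most $1-\omega$. The first $J$ binary digits of $t$, and the numbers $\{2^jt\}$ for $j\le J$, are computed exactly with size $O(J)$.

For (d), iterate $t\mapsto2t-\varrho(t)$, where the ramp $\varrho$ is $0$ up to $\frac12-\omega2^{-J}$ and $1$ from $\frac12$ on. The hypothesis keeps the first $J$ arguments off the sloping part of the ramp.

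*Step 1: reading a table.* Given a table of $M$ rows of $Q$ bits, we retrieve the row with a given integer index using size $O(\sqrt{MQ}+Q)$. Group the rows into blocks of $B=\lceil\sqrt{M/Q}\rceil$ rows. Store each block as the $BQ$ binary digits of one number. By (a), size $O(M/B+1)$ suffices to obtain from the index both this number and the position of the row within its block. Extract all $BQ$ digits by (d). Compute the $B$ indicators of the position by (a), and select the row by (b) and summation. The total size is $O(M/B+BQ)=O(\sqrt{MQ}+Q)$.

*Step 2: bounded integer coefficients.* Suppose that $\|\phi\|_s\le C$. Consider a half-open dyadic cube $R\subseteq[0,1)^n$ of side $2^{-j}$, with parent $R'$. Let $T_R$ be the degree-$r$ Taylor polynomial of $\phi$ at the lower corner of $R$. Use the local coordinates $\xi=\{2^ju\}$ on $R$. Define recursively
$$P_R=P_{R'}+2^{-js}\sum_{|\gamma|\le r}a_{R,\gamma}\,\xi^\gamma,$$
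with $P_{R'}=0$ at the root. Here the $a_{R,\gamma}$ are the coefficients of $2^{js}(T_R-P_{R'})$, rounded to integers.

Only the last rounding separates $P_R$ from $T_R$. Hence $|\phi-P_R|\le C2^{-js}$ on $R$, uniformly in $j$. Applying this to $R'$ shows that $2^{js}(T_R-P_{R'})$ is uniformly bounded on $R$. Equivalence of norms on polynomials then gives $|a_{R,\gamma}|\le C$.

For $q$ functions, level $j$ is therefore a table of $2^{jn}$ rows of $O(q)$ bits. Choose $J\ge1$ with $2^{-Js}\asymp\eta$, and suppose that (d) applies to every coordinate of $u$. Then (d) gives the indices and local coordinates of the cubes containing $u$. Step 1 gives the coefficients' bits. Operation (c) gives the monomials, which all $q$ functions share, and (b) multiplies them by the bits. Summing over levels yields error $C\eta$ with size
$$C\Big(\sum_{j\le J}\big(\sqrt{q2^{jn}}+q\big)+J^2\Big)\le C\big(\sqrt q\,2^{Jn/2}+qJ\big).$$

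*Step 3: all inputs.* Let $\omega=1/(2n+1)$. For each $\tau\in\{0,\dots,2n\}$, apply Step 2 to the $\phi_i$ expressed in the variable
$$u=x/2+\tau\omega2^{-J}(1,\dots,1)\in[0,1)^n.$$
Given $x\in I$, each coordinate violates the hypothesis of (d) for at most one $\tau$. At least $n+1$ of the $2n+1$ approximations are therefore accurate, and so is their median. The median is a maximum of minima and costs $O(1)$ per output. Finally, rescale $\eta$. ∎

**Proof of Lemma A.4.** *Step 1: evaluating the loss.* We first compute, within the stated size, functions $\hat L_i$ with $|\hat L_i(x)-L(x,Y_i)|\le\delta$ on $I$. There are finitely many maps $\Psi_a$, so we may assume that $Y_i=\Psi(u_i)$, with $u_i\in[0,1]^d$, for a single one of them.

Put $\tilde L(x,u)=L(x,\Psi(u))$. The chain rule gives $\|\partial_u^\gamma\tilde L(\cdot,u)\|_s\le C$ for $|\gamma|\le2$ and $u\in[0,1]^d$. Balls of $\|\cdot\|_s$ are convex and, by Arzelà–Ascoli, closed under pointwise limits. Hence the integral remainders of Taylor's formula in $u$, being pointwise limits of Riemann sums, can be bounded in $\|\cdot\|_s$.

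For a dyadic cube $R\subseteq[0,1]^d$ with side $2^{-j}$, centre $u_R$ and parent $R'$, set
$$T_R(x,u)=\tilde L(x,u_R)+\langle\nabla_u\tilde L(x,u_R),u-u_R\rangle,$$
with $T_{R'}=0$ at the root. Taylor's formula gives
$$T_R-T_{R'}=4^{-j}\Big(a_{R,0}(x)+\sum_{l=1}^da_{R,l}(x)\,2^j(u-u_R)_l\Big),\qquad\|a_{R,l}\|_s\le C.\tag{4}$$
Choose $J$ with $4^{-J}\asymp\delta$. For each $j\le J$, apply Lemma A.3 to the $O(2^{jd})$ coefficients of level $j$, with accuracy
$$\eta_j=4^{j-J}\big(1+\min\{j,J-j\}\big)^{-2}.$$
Let $\mu=\max\{d,n/s\}$. These networks have total size at most
$$C\sum_{j\le J}\Big(2^{jd/2+(J-j)n/s}(1+j)^{n/s}+2^{jd}(1+J-j)\Big)\le C2^{J\mu},$$
because $jd/2+(J-j)n/s\le J\mu-j\mu/2$.

By (4), the $d+1$ coefficients of the affine function $T_R(x,\cdot)$ are obtained from those of its parent and the $a_{R,l}$ with $O(1)$ weights. Run this recursion on the approximate coefficients, at cost $O(2^{Jd})$. Define $\hat L_i$ by evaluating at $u_i$ the result for a level-$J$ cube containing $u_i$. This costs $O(1)$ per particle. The error is at most $C4^{-J}+C\sum_j4^{-j}\eta_j\le C4^{-J}$, which is at most $\delta$ after increasing $J$ by a constant. Finally, $2^{J\mu}\le C(\delta^{-d/2}+\delta^{-n/(2s)})$.

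*Step 2: scores.* Construct $\hat g_{j,i}$ from each $g_j$ in the same way, and set
$$\ell_i=\hat L_i+\frac6\delta\sum_{j=1}^b\sigma(\hat g_{j,i}-2\delta).$$
Fix $x\in\mathcal X$. A particle of defect at most $\delta$ incurs no penalty, so $\min_i\ell_i\le v(x)+2\delta$. If $i$ is $\delta$-minimal, then $\ell_i\le v(x)+3\delta$, and hence $L(x,Y_i)\le v(x)+4\delta$. Since $|L|\le1$, its penalty is at most $2+4\delta\le6$. Therefore $\hat g_{j,i}\le3\delta$ and $g_j(x,Y_i)\le4\delta$ for all $j$. ∎

**Proof of Lemma A.5.** *Case 1: $b\ge1$ or $s\ge2$.* Put $b'=\min\{b,k\}$ and $w_i=\pi_i(y)-x_i$ for $i\le k$. Take
$$L=\tau\Big(\sum_{i\le b'}w_i+\sum_{b'<i\le k}w_i^2\Big),\qquad g_i=-\tau w_i\quad(i\le b'),$$
and let any remaining $g_i$ vanish. Multiply these functions by a smooth cutoff equal to $1$ on $I\times K$. For a small constant $\tau>0$, they belong to $\mathcal L^s$.

Assumption 2.3 gives $\mathcal X=I$ and $v=0$, so $D$ is continuous. If $D(x,y)\le\epsilon$, then $|w_i|\le C\epsilon$ for $i\le b'$ and $|w_i|\le C\sqrt\epsilon$ for $b'<i\le k$. One point $y$ therefore serves a set of inputs of volume at most $C\epsilon^{(k+b')/2}$. This proves the claim.

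*Case 2: $b=0$ and $s<2$.* Here $D$ is automatically continuous. The integers of a totally real number field of degree $n+d$ embed as a lattice in $\mathbb R^{n+d}$. The product of the coordinates of each non-zero lattice vector is a non-zero integer. Let $A=2^{n+d+nd+1}$ and let $H$ be a large integer. Rescaling the lattice and intersecting it with the unit cube gives at least $c2^{ndH}$ points $(x_i,u_i)\in I\times[0,1]^d$ such that
$$\|x_i-x_j\|_\infty^n\,\|u_i-u_j\|_\infty^d\ge A2^{-ndH}\qquad(i\ne j).\tag{5}$$
For $t=0,\dots,H$, set $a_t=2^{-dt}$ and $e_t=2^{-n(H-t)}$, so that $a_t^ne_t^d=2^{-ndH}$. Define
$$B_{i,t}=\{(x,u):\|x-x_i\|_\infty\le a_t,\ \|u-u_i\|_\infty\le e_t\}.$$
If $B_{i,t}$ meets $B_{j,t}$ or $B_{j,t+1}$, then the left side of (5) is at most $(2a_t)^n(2^{n+1}e_t)^d<A2^{-ndH}$. This forces $i=j$.

Let $\chi$ be smooth, $[0,1]$-valued and supported in $[-1,1]^{n+d}$, with $\chi(0)=1$. Put
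$$L=\sum_{t=0}^HL_t,\qquad L_t(x,y)=-2\epsilon\sum_i\chi\Big(\frac{x-x_i}{a_t},\frac{\pi(y)-u_i}{e_t}\Big).$$
Boxes of one level are disjoint, so $L_t\ge-2\epsilon$. Since $u_i\in\pi(K)$, it follows that $v(x_i)=-2\epsilon(H+1)$.

Suppose that $D(x_i,y)\le\epsilon$. Then no $L_t(x_i,y)$ vanishes, so $(x_i,\pi(y))$ lies in a box of every level. Comparing consecutive levels shows that these boxes share one index $j$. Level $H$ gives $\|x_i-x_j\|_\infty\le2^{-dH}$, so $j=i$ by (5). Level $0$ then gives $\|\pi(y)-u_i\|_\infty\le2^{-nH}$. By (5), one point $y$ cannot satisfy this for two indices $i$. Every $\epsilon$-menu thus has at least $c2^{ndH}$ points.

It remains to choose $H$ so that $L\in\mathcal L^s$. For $|\beta|\le r+1$ and $|\gamma|\le2$,
$$|\partial_x^\beta\partial_y^\gamma L_t|\le C\theta_t\,a_t^{s-|\beta|},\qquad\theta_t=\epsilon2^{sdt+2n(H-t)}\le\theta:=\epsilon2^{H\max\{sd,2n\}}.$$
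If $s\ne1$, then $0<\alpha<1$. The derivatives with $|\beta|\le r$ sum geometrically to at most $C\theta$. For $|\beta|=r$, their increments over a distance $h$ sum to at most
$$C\theta\sum_t\min\{a_t^\alpha,\ h\,a_t^{\alpha-1}\}\le C\theta h^\alpha.$$
Hence $\|\partial_y^\gamma L(\cdot,y)\|_s\le C\theta$. If $s=1$, these norms are at most $C\sum_t\theta_t$. That is at most $C\theta$ when $d\ne2n$, and $C\theta(H+1)$ when $d=2n$.

Take the largest $H$ for which the relevant bound is at most $1$. Since $nd/\max\{sd,2n\}=\kappa$, we obtain $2^{ndH}\ge c\,\mathsf M_0(\epsilon)$. ∎

**Proof of Lemma A.6.** We use Warren's bound (Goldberg and Jerrum, 1995, Corollary 2.1): a family of $R\ge S$ polynomials of degree at most $\Delta$ in $S$ variables realizes at most $(8e\Delta R/S)^S$ sign vectors in $\{-,0,+\}^R$.

Fix the graph, the placement of activations, the ordered outputs, and each $\lambda(Y_i)$ rounded to the nearest multiple of $\frac14$. There are at most $2^{CS^2}$ choices. Given an input $x_j$ and one of at most $2^S$ activation patterns, every node value is a polynomial of degree at most $S$ in the parameters. For all inputs $x_j$ and all patterns, list the pre-activations and the polynomials
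$$\hat f_i-\hat f_{i'}-t,\qquad t\in\tfrac1{100}\mathbb Z\cap[-\log(100S)-1,\,0].$$
The list has at most $M2^{CS}$ members, and hence at most $2^{CS^2}M^S$ sign vectors.

At each $x_j$, the sign vector determines the true activation pattern and an index $i'$ of a largest logit. For each $i$, it either determines $\hat f_i-\hat f_{i'}$ within $\frac1{100}$ or shows that this difference is at most $-\log(100S)$.

Take two parameter vectors with the same sign vector. Their unnormalized weights $w_i=e^{\hat f_i-\hat f_{i'}}$ and $w_i'$ satisfy $|w_i-w_i'|\le0.011\,w_i+1/(100S)$. Since $N\le S$ and $\sum_iw_i\ge1$, the softmax vectors differ by at most $0.042$ in $\ell^1$. The two integrals of $\lambda$ then differ by at most $0.042+\frac14<1$, so the two transformers cannot realize different $\xi$.

It follows that $2^M\le2^{CS^2}M^S$. Thus $M\le CS^2+2S\sqrt M$, which gives $M\le CS^2$. ∎

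### A.3 Proof of Theorem 2.2

For each $\delta\in(0,1]$, we construct $O(\delta^{-\kappa})$ particles and a score network of size $O(\delta^{-\kappa}+\delta^{-n/(2s)})$. In each case there is a positive tolerance, independent of $x\in\mathcal X$, such that all indices within it of the minimal score have defect at most $C\delta$.

This suffices. Choose $\delta$ with $C\delta=\epsilon/2$. By Lemma A.1, choose $\beta$ so that the other indices have mass at most $\min\{\zeta,\epsilon/4\}$. Part 2 follows because $D\le2$, and part 1 holds by (2).

**Case 1: $b=0$ and $\kappa=d/2$.** Let $G\ge1$ bound the gradient and Hessian norms of $u\mapsto L(x,\Psi_a(u))$ on $[0,1]^d$, uniformly in $x$, $a$ and $L\in\mathcal L^s$. Put $K_a=\Psi_a^{-1}(K)\cap[0,1]^d$. Let $\Gamma_a$ consist of the pairs $(u,p)$ with $u\in K_a$, $\|p\|\le G$ and
$$\langle p,w-u\rangle+\tfrac G2\|w-u\|^2\ge0\qquad\text{for all }w\in K_a.\tag{6}$$
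Apply Lemma A.2 to each $\Gamma_a$. The particles are the points $\Psi_a(u')$ with $(u',p')\in\Gamma_a'$. There are $O(\delta^{-d/2})$ of them, and they do not depend on the loss.

Fix $x$, let $\Psi_a(u)$ minimize $L(x,\cdot)$ on $K$, and put $p=\nabla_uL(x,\Psi_a(u))$. Minimality and Taylor's formula give (6), so $(u,p)\in\Gamma_a$. Choose $(u',p')\in\Gamma'_a$ satisfying (3). Then
$$D(x,\Psi_a(u'))\le\langle p,u'-u\rangle+\tfrac G2\|u'-u\|^2\le\delta.$$
For the second inequality, add the quantity $\langle p',u-u'\rangle+\frac G2\|u-u'\|^2$, which is non-negative by (6), and apply (3). The particles therefore form a $\delta$-menu, and Lemma A.4 supplies the scores.

**Case 2: $b=0$ and $\kappa=n/s'$, where $s'=\min\{s,2\}$.** Let $h=\delta^{1/s'}$. Convolve $L$ in $x$ with an even, smooth, compactly supported probability kernel at scale $h$. The result $L^h$ satisfies $|L^h-L|\le C\delta$. Its gradient and Hessian in $x$ have norm at most $G=Ch^{s'-2}\ge1$.

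Let $y(u)$ minimize $L^h(u,\cdot)$ on $K$, with value $v^h(u)$, and put $p(u)=\nabla_xL^h(u,y(u))$. Taylor's formula gives
$$U_u(x):=v^h(u)+\langle p(u),x-u\rangle+\tfrac G2\|x-u\|^2\ \ge\ L^h(x,y(u))\ \ge\ v^h(x).\tag{7}$$
Apply Lemma A.2 to $\{(u,p(u)):u\in I\}$. It returns $u_1,\dots,u_N$ with $N\le C(G/\delta)^{n/2}\le C\delta^{-n/s'}$. For each $x\in I$, some $i$ satisfies
$$[U_{u_i}(x)-v^h(x)]+[U_x(u_i)-v^h(u_i)]=\langle p(x)-p(u_i),u_i-x\rangle+G\|x-u_i\|^2\le\delta.$$
Both brackets are non-negative by (7), so $\min_iU_{u_i}(x)\le v^h(x)+\delta$.

Take $Y_i=y(u_i)$ and $\ell_i(x)=U_{u_i}(x)-\frac G2\|x\|^2$. These scores are affine, so their size is $(n+1)N$. If $i$ is $\delta$-minimal, then (7) gives $L^h(x,Y_i)\le v^h(x)+2\delta$. Hence $D(x,Y_i)\le C\delta$.

**Case 3: $b\ge1$ and $\kappa=d$.** The functions $L$ and $g_j$ are $\sqrt m$-Lipschitz in $y$, so a $(\delta/\sqrt m)$-net in $K$ is a $\delta$-menu. Assumption 2.1 provides one with $O(\delta^{-d})$ points. Apply Lemma A.4.

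**Case 4: $b\ge1$ and $\kappa=n$.** We may assume that $\mathcal X\ne\emptyset$. Since $s\ge1$, the functions $L$ and $g_j$ are $\sqrt n$-Lipschitz in $x$. Choose a $\delta$-net $x_1,\dots,x_N$ in $\mathcal X$, with $N\le C\delta^{-n}$. Let $Y_i$ minimize $L(x_i,\cdot)$ over the compact set
$$\{y\in K:g_j(x_i,y)\le2\sqrt n\,\delta\text{ for all }j\}.$$
This set contains $C_x\cap K$ whenever $\|x-x_i\|\le2\delta$. For such $x\in\mathcal X$, the Lipschitz bounds give $D(x,Y_i)\le4\sqrt n\,\delta$. Use the affine scores $\ell_i(x)=\|x-x_i\|^2-\|x\|^2$. For $x\in\mathcal X$, every $\delta^2$-minimal index satisfies $\|x-x_i\|\le2\delta$. ∎

### A.4 Proof of Theorem 2.4

If a transformer has expected defect at most $\epsilon$ on $\mathcal X$, then its particles form an $\epsilon$-menu. Lemma A.5 therefore gives $\mathsf S_b(\epsilon)\ge c\,\mathsf M_b(\epsilon)$.

For the second term, choose a smooth compactly supported $\lambda:\mathbb R^m\to[-1,1]$ which takes both values $\pm1$ on $K$. Let $\chi$ be smooth and supported in $[-1,1]^n$, with $\chi(0)=1$. Put $h=(C\epsilon)^{1/s}$, and enumerate $3h\mathbb Z^n\cap I$ as $x_1,\dots,x_M$. Then $M\ge(3h)^{-n}$. For $\xi\in\{\pm1\}^M$, let all soft constraint functions vanish and set
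$$L_\xi(x,y)=-2\epsilon\,\lambda(y)\sum_j\xi_j\,\chi\big((x-x_j)/h\big).$$
For large $C$ and small $\epsilon$, this function belongs to $\mathcal L^s$. Its defect at $x_j$ is $2\epsilon(1-\xi_j\lambda(y))$. Expected defect at most $\epsilon$ thus means $\xi_j\int\lambda\,d\hat F(x_j)\ge\frac12$. Lemma A.6 gives $\mathsf S_b(\epsilon)\ge c\sqrt M\ge c\epsilon^{-n/(2s)}$.

In the two listed cases, $\mathsf M_b(\epsilon)=\epsilon^{-\kappa}$, so Theorem 2.2 gives the matching upper bound. ∎

### A.5 Proof of Theorem 2.6

Fix one of the architectures, an integer $N>S/(m-d)$ and an integer $R\geq 1$. Fix also maps $G_1,\dots,G_N\in\mathcal G$, and pairwise disjoint closed balls $B_1,\dots,B_N\subset\mathbb R^d$ with rational centres and radii. Write $G_i=(u_i,w_i)$, with values in $\mathbb R^d\times\mathbb R^{m-d}$. Define
$$T=\{\theta\in\mathbb R^S:\|\theta\|\le R,\ u_i(\theta)\in B_i\text{ for all }i\},$$
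$$Z=\{\psi:\text{some }\theta\in T\text{ satisfies }\psi(u_i(\theta))=w_i(\theta)\text{ for all }i\}.$$
The set $Z$ is closed, because $T$ is compact.

We claim that $Z$ has empty interior. Choose smooth functions $\chi_i$ equal to $1$ on $B_i$ and to $0$ on the other balls. Fix $\psi$, and let $t=(t_1,\dots,t_N)\in\mathbb R^{N(m-d)}$. Then $\psi+\sum_it_i\chi_i$ belongs to $Z$ only if
$$t=\big(w_i(\theta)-\psi(u_i(\theta))\big)_{i\le N}\qquad\text{for some }\theta\in T.$$
These $t$ form a Lipschitz image of a subset of $\mathbb R^S$. This image is Lebesgue null, since $S<N(m-d)$. Arbitrarily small $t$ avoid it, which proves the claim.

There are countably many sets $Z$. By Baire's theorem, the complement of their union is residual and dense. Take $\psi$ in this complement.

*Part 1.* Suppose that the union of the supports contains $N>S/(m-d)$ points. By Definition 2.5, it then contains $N$ distinct points of the form $G_i(\theta)$. They lie on the graph of $\psi$, so the $u_i(\theta)$ are distinct and lie in disjoint rational balls. This puts $\psi$ in one of the sets $Z$, a contradiction.

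*Part 2.* Use the problem of Lemma A.5. At each rational input, the finite set of part 1 contains a point of defect at most $\epsilon$. By continuity of $D$, it is an $\epsilon$-menu. Hence $S/(m-d)\ge c\,\mathsf M_b(\epsilon)$.

*Part 3.* Let $f(x)=(u,\psi(u))$, where $u=(x_1,\dots,x_k,0,\dots,0)$. The same argument shows that the finite set of part 1 comes within $\epsilon$ of every point of $f(I)$. Projecting onto the first $k$ coordinates shows that it has at least $c\epsilon^{-k}$ points. The unconstrained bound follows from Lemma A.3, applied to a cutoff of $f$ with $s$ arbitrarily large. ∎

## B Proofs of Corollaries

**Proof of Corollary 2.7.** Below, each function is multiplied by a smooth cutoff in $y$ equal to $1$ on $K$. The constant $\tau>0$ is small enough to place the results in $\mathcal L^s$.

For part 1, take $L=0$ and the $2m$ soft constraints $\pm\tau(y_j-f_j(x))$. Then $\mathcal X=\{x\in I:f(x)\in K\}$ and $D(x,y)=\tau\|y-f(x)\|_\infty$. Apply Theorem 2.2 with accuracy $\tau\epsilon/(2\sqrt m)$. This gives
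$$\mathcal W_p(\hat F(x),\delta_{f(x)})\le\epsilon/2+\zeta^{1/p}\operatorname{diam}K,$$
which is at most $\epsilon$ for small $\zeta$. The claim about the mean follows from convexity and Jensen's inequality.

For part 2, apply Theorem 2.2 with $b=0$, the loss $\tau\|f(x)-y\|^2$ and accuracy $\tau\epsilon$. ∎

**Proof of Corollary 2.8.** The lower bound is Theorem 2.4 with $k=d$. For the upper bound, choose finitely many smooth maps $\Psi_a:\mathbb R^d\to K$ such that $K=\bigcup_a\Psi_a([\frac14,\frac34]^d)$.

Fix $x\in\mathcal X$ and a solution $\Psi_a(u)$ of (1), with $u\in[\frac14,\frac34]^d$. The gradients at $u$ of the pullbacks of $L(x,\cdot),g_1(x,\cdot),\dots,g_b(x,\cdot)$ are linearly dependent. Otherwise some direction would strictly decrease all $b+1$ functions, contradicting optimality. The gradients therefore lie in a $b$-dimensional subspace $V$.

Consider a box centred at $u$, with $b$ sides of length $c\delta$ along $V$ and $d-b$ sides of length $c\sqrt\delta$ along $V^\perp$. For a small constant $c$, it lies in $[0,1]^d$. By Taylor's formula, its image under $\Psi_a$ then consists of points of defect at most $\delta$.

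Rotated boxes have finite VC dimension. The $\varepsilon$-net theorem (Haussler and Welzl, 1987) thus provides $O(\eta^{-1}\log(2/\eta))$ points which meet every box in $[0,1]^d$ of volume at least $\eta$. Take $\eta=c^d\delta^{(d+b)/2}$. The images of these points under all the $\Psi_a$ form a $\delta$-menu. Lemmas A.4 and A.1, with $\delta=\epsilon/8$ and $\beta$ large, complete the proof. ∎
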